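# Which distances survive anti-aliased downsampling? A nonlinear sampling theorem for convolutional ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-aware models need feature maps that keep different images apart, yet convolutional networks downsample. We determine which distances can survive anti-aliased downsampling when the layers before it are nonlinear and may add channels. We give an explicit distance $d_D$ that bounds every Lipschitz, shift-equivariant map that is alias-free at stride $D$. We then construct one such map, at a stride smaller by an absolute constant, that preserves $d_D$ for all pairs of images up to a factor $O(\sqrt{\log D})$. This factor is optimal and does not depend on the image size. The construction can identify two images only if they have a short period, however far above the Nyquist frequency their difference lies. A single spectrally normalised ReLU ResNet achieves the local version of the bound for all image sizes, up to an arbitrarily small additive error. We show that this error cannot be removed.

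## 1 Introduction

Single-pass uncertainty methods place a distance-sensitive output layer on a neural feature map [1, 2]. They fail when distant inputs receive nearly equal features, which is known as feature collapse. Making each residual branch a contraction prevents this as long as the network does not downsample [3].

Smith et al. [4] pointed out that downsampling breaks this argument. They argued that the low-frequency part of the distance is still preserved, provided that differences of feature maps are dominated by low frequencies. They left open how to enforce such a condition without filtering every layer.

The underlying question is what a network that downsamples can preserve at all. Counting dimensions does not settle it, because networks add channels: a WideResNet-28-10 turns $3\times32\times32$ numbers into $640\times8\times8$. The Nyquist–Shannon theorem does not settle it either, because nonlinearities move information between frequencies. We answer the question in the model of [4], where an ideal low-pass filter precedes decimation.

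We make four contributions.

1. We identify a distance $d_D$ that limits every alias-free network, whatever its depth and width (Theorem 1).
2. We prove a converse for all pairs of images, with loss $O(\sqrt{\log D})$ (Theorem 2). One ingredient is a pooling layer whose output differences are always low-frequency dominant (Lemma 1).
3. We transfer both results to ResNets with bounded receptive field (Theorem 3).
4. We show that the logarithmic loss, and the additive error for ReLU networks, are necessary (Theorems 4 and 5).

## 2 Theoretical Analysis

We state the results here and prove them in Appendix B.

### 2.1 Why extra channels cannot prevent feature collapse

An image is an $N$-periodic function $x:\mathbb Z^2\to\mathbb R$. A feature map $G$ sends images to $N$-periodic signals with values in a Hilbert space of channels. Put $(\tau_gx)(t)=x(t+g)$. We call $G$ *equivariant* if $G(\tau_gx)=\tau_gG(x)$ for all $g\in\mathbb Z^2$.

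Let $H_S$ be the ideal anti-aliasing filter for stride $S$. It keeps the frequencies $\omega\in[-\frac12,\frac12)^2$ with $|\omega|_\infty<1/(2S)$. We call $G$ *alias-free at stride $S$* if $H_SG=G$. If $S$ divides $N$, decimating such a signal by $S$ preserves its root mean square norm $\|\cdot\|_{\rm rms}$. We can therefore leave decimation implicit.

To treat local receptive fields we also use the windowed norms
$$\|z\|_W^2=\sum_{t\in\mathbb Z^2}w(t)|z(t)|^2,\qquad w(t)\propto(1+|t|/2W)^{-6},\qquad \sum_t w(t)=1 .$$
Fix $D\ge2$. From now on $\|\cdot\|$ is either $\|\cdot\|_{\rm rms}$ or $\|\cdot\|_W$ for some $W\ge D$, with the same choice for inputs and features. The letter $C$ denotes absolute constants.

Let $\rho_x(b)=\|\tau_bx-x\|$ be the cost of shifting $x$ by $b$. Define
$$d_D(x,y)=\min\Big\{\|y-\tau_gx\|+|\lambda_1|\rho_x(b_1)+|\lambda_2|\rho_x(b_2)\Big\},\tag{1}$$
where the minimum is over $g,b_1,b_2\in\mathbb Z^2$ and real $\lambda_1,\lambda_2$ with
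$$g=\lambda_1b_1+\lambda_2b_2,\qquad |b_i|\le D,\qquad|\lambda_i|\le1 .$$
In words, we may shift $x$ before comparing it with $y$, and a fraction of a shift is charged that fraction of its cost. Clearly $d_D(x,y)\le\|x-y\|$. We call $d_D$ a distance, but do not claim that it is exactly a metric.

**Theorem 1.** *If $G$ is equivariant, $\Lambda$-Lipschitz and alias-free at stride $D$, then $\|G(x)-G(y)\|\le C\Lambda\,d_D(x,y)$ for all $x,y$.*

For example, let $x$ consist of stripes of period two and let $y=\tau_{(1,0)}x$. The shift $(1,0)$ is half of the free shift $(2,0)$. Hence $d_2(x,y)=0$, and no number of channels separates the two images.

### 2.2 Downsampling without further collapse

Our main result is that (1) accounts for all unavoidable collapse.

**Theorem 2.** *There is an absolute constant $A\ge2$ with the following property. For every $D\ge A$, every $N$ and each of the norms above, there is an equivariant map $F$, alias-free at stride $D/A$, such that for all images $x,y$*
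$$\frac{d_D(x,y)}{C\sqrt{\log D}}\le\|F(x)-F(y)\|\le\|x-y\| .$$

At a given stride $S\ge2$, a 1-Lipschitz map can thus retain $d_{AS}/(C\sqrt{\log S})$, and none retains more than $Cd_S$. The map $F$ is also universal: every $G$ in Theorem 1 is a $C\Lambda\sqrt{\log D}$-Lipschitz function of $F$.

For uncertainty estimation one wants a bound on the ordinary distance between a training image and an arbitrary input. This needs an assumption on the training image only.

**Corollary 1.** *Let $0<\beta\le1$. Suppose that $\rho_x(b)\ge\beta\max\{\rho_x((1,0)),\rho_x((0,1))\}$ whenever $0<|b|\le D$. Then for every $y$,*
$$\|F(x)-F(y)\|\ge\frac{\beta\,\|x-y\|}{CD\sqrt{\log D}} .$$

A factor proportional to the stride is necessary here. Apply Theorem 1 in the rms norm to a single bright pixel and its shift by $(1,0)$, with $b_1=(\lfloor D\rfloor,0)$.

To build $F$ we represent each shift of the image by square roots of Gaussian densities of several widths, and then pool. Let $\nu_\ell$ be the positive band-limited kernel of width $\ell$ defined in Appendix A. Define $\ell^2$ pooling, channel by channel, by
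$$P_\ell u=\sqrt{\nu_\ell*u^2}.$$
Its output is not band-limited. However, a low-pass filter removes almost nothing from any *difference* of outputs.

**Lemma 1.** *Let $1\le\ell'\le\ell\le D$, let $u,u'$ be any signals, and put $z=P_\ell u-P_\ell u'$. Then $\|z-\nu_{\ell'}*z\|\le C(\ell'/\ell)\|z\|$.*

This is an energy version of the dominance assumed in [4]. It holds for every pair of inputs, without first discarding their high frequencies.

### 2.3 Residual networks with a bounded receptive field

A local network may lose track of different shifts in different places. Let $\bar d_{D,W}(x,y)$ be the root mean square, over positions $t$, of $d_D(\tau_tx,\tau_ty)$ computed in $\|\cdot\|_W$.

By a *ResNet* we mean zero padding of the channels followed by finitely many blocks $z\mapsto z+\mathrm{conv}(\mathrm{ReLU}(\mathrm{conv}(z)))$, with $3\times3$ circular convolutions and biases.

**Theorem 3.** *Let $W\ge D\ge2$.*

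*(a) Suppose that $f$ is equivariant and $\Lambda$-Lipschitz in the rms norm, and that $f(x)(t)$ depends only on pixels within distance $W$ of $t$. Then*
$$\|H_Df(x)-H_Df(y)\|_{\rm rms}\le C\Lambda\,\bar d_{D,W}(x,y).$$

*(b) Let $D\ge A$ and $\varepsilon,L_0\in(0,1)$. There is a ResNet $f$, all of whose convolutions have spectral norm at most $L_0$, such that for every $N$ and all images $x,y$ with pixels in $[0,1]$,*
$$\frac{\bar d_{D,W}(x,y)}{C\sqrt{\log D}}-\varepsilon\le\|H_{D/A}(f(x)-f(y))\|_{\rm rms}\le\|f(x)-f(y)\|_{\rm rms}\le\|x-y\|_{\rm rms}+\varepsilon .$$
*This remains true after discarding all but $O(W^2/\varepsilon^2)$ output channels.*

For $W=D$, the decimated features thus need only $O(\varepsilon^{-2})$ numbers per input pixel.

## 3 Finding Counter-Examples

Two families of images show that these results cannot be improved in the most natural ways. The first consists of sums of sinusoids with no small integer combination of frequencies in the passband.

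**Theorem 4.** *Use the rms norm, with $D$ sufficiently large and $N\ge D$. Let $G$ be equivariant, 1-Lipschitz and alias-free at stride $\sqrt D$. Then some pair with $d_D(x,y)>0$ satisfies*
$$\|G(x)-G(y)\|\le C\,d_D(x,y)/\sqrt{\log D}.$$

So the loss in Theorem 2 is optimal, even if a much smaller stride is allowed. The second family consists of faint oscillations on a smooth background.

**Theorem 5.** *Fix a ResNet $f$ and $W\ge D\ge2$. For all large $N$ there are distinct images $x,y$ with pixels in $[0,1]$ such that $\bar d_{D,W}(x,y)=\|x-y\|_{\rm rms}$ and*
$$\|H_2f(x)-H_2f(y)\|_{\rm rms}\le C_f\,N2^{-N/8}\|x-y\|_{\rm rms}.$$

Hence Theorem 3(b) is false with $\varepsilon=0$ at any stride $D/A\ge2$.

## 4 Conclusion and Limitations

Anti-aliased downsampling does not force a network to lose high frequencies. It forces the network to charge fractions of a shift proportionally. Up to the factors above, that is the only loss it forces.

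Our results describe what networks can do, and say nothing about what training finds. The constant $A$ is large, and we give no efficient bound on hidden width or depth. Our network performs its nonlinear steps before it downsamples. Finally, Theorem 1 assumes ideal filtering, which BlurPool [5] only approximates. It does not apply to aliased operations such as rearranging pixels into channels.

## A Background: Band-Limited Kernels

The notations $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. All our norms satisfy
$$\|\tau_gz\|\le(1+|g|/2D)^3\|z\| .\tag{2}$$
The factor is at most 4 for $|g|\le D$, and at most 8 for $|g|\le2D$. For $\|\cdot\|_W$ the same holds with $W$ in place of $D$.

Take a nonzero, nonnegative, even Schwartz function on $\mathbb R^2$ with spectrum in $|\omega|\le\frac14$. Convolve it with $(1+|t|)^{-10}$ and normalise to integral one. The result $\nu$ has spectrum in the same disc, and satisfies $\nu(t)\asymp(1+|t|)^{-10}$ and $|\nabla\nu|\lesssim\nu$.

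For $\ell\ge1$ put $\nu_\ell(t)=\ell^{-2}\nu(t/\ell)$. Sums and convolutions below are over $\mathbb Z^2$. The signal $\nu_\ell*z$ has frequencies in $|\omega|\le1/(4\ell)$. Poisson summation gives, for $c\in\mathbb R^2$,
$$\sum_g\nu_\ell(g-c)=1,\qquad\sum_g g\,\nu_\ell(g-c)=c .\tag{3}$$
The pointwise bounds give $\nu_\ell*\nu_\ell\lesssim\nu_\ell$, and
$$|\nu_\ell(g-c)-\nu_\ell(g)|\lesssim\frac{|c|}\ell\,\nu_\ell(g)\qquad(|c|\le\ell),\tag{4}$$
$$\sum_{|g|\ge s\ell}\nu_\ell(g)(1+|g|/\ell)^j\lesssim(1+s)^{j-8}\qquad(s\ge0,\ 0\le j\le7).\tag{5}$$

Fix a smooth function $\chi$ equal to 1 on $|\omega|\le0.8$ and supported in $|\omega|\le0.9$.

**Lemma 2.** *Let $\ell\ge2$. Let $z$ be a periodic signal with frequencies in $|\omega|\le0.8/\ell$, extended to $\mathbb R^2$ by its Fourier series. If $|b|,|c|\le\ell$ and $|\lambda|\le1$, then*
$$|z(c+\lambda b)-z(c)|\lesssim|\lambda|\sum_g\nu_\ell(g)\,|z(g+b)-z(g)| .$$

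*Proof.* Consider
$$\mu(\omega)=\chi(\ell\omega)\,e^{2\pi ic\cdot\omega}\,\frac{e^{2\pi i\lambda b\cdot\omega}-1}{e^{2\pi ib\cdot\omega}-1}.$$
Its support lies in $(-\frac12,\frac12)^2$, and there $|b\cdot\omega|\le0.9$. So the singularity is removable, and $\xi\mapsto\mu(\xi/\ell)$ has derivatives $O(|\lambda|)$ of each fixed order. Hence $\mu(\omega)=\sum_gm(g)e^{2\pi ig\cdot\omega}$ on that square, with $|m(g)|\lesssim|\lambda|\nu_\ell(g)$. Checking each frequency shows that $z(c+\lambda b)-z(c)=\sum_gm(g)(z(g+b)-z(g))$. ∎

## B Proofs Omitted from the Main Text

### B.1 Proofs for Section 2.1

*Proof of Theorem 1.* Let $g=\lambda_1b_1+\lambda_2b_2$ attain (1). Apply Lemma 2 to every translate of $G(x)$, with $\ell=D$ and $(c,b)=(0,b_1)$ and $(\lambda_1b_1,b_2)$. Minkowski's inequality, (2) and (5) give
$$\|G(\tau_gx)-G(x)\|\lesssim\sum_i|\lambda_i|\,\|G(\tau_{b_i}x)-G(x)\|\le\Lambda\sum_i|\lambda_i|\rho_x(b_i).$$
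Add $\|G(y)-G(\tau_gx)\|\le\Lambda\|y-\tau_gx\|$. ∎

The proof used only that the frequencies of $G$ lie in $|\omega|\le0.8/D$.

### B.2 Proofs for Section 2.2

*Proof of Lemma 1.* It suffices to treat one channel, with $u,u'$ not both zero. Let $p=\nu_\ell*u^2$, $q=\nu_\ell*u'^2$ and $s=\sqrt p+\sqrt q>0$, regarded as functions on $\mathbb R^2$. The bounds on $\nu$ give
$$|\nabla s|\lesssim s/\ell,\qquad s(t+g)\lesssim(1+|g|/\ell)^5s(t).$$

The product $sz=p-q$ has frequencies in $|\omega|\le1/(4\ell)$. For $|h|\le\ell$, the multiplier $\chi(2\ell\omega)(e^{2\pi ih\cdot\omega}-1)$ has Fourier coefficients $O\big((|h|/\ell)\,\ell^{-2}(1+|g|/\ell)^{-15}\big)$. Therefore
$$|(sz)(t+h)-(sz)(t)|\lesssim\frac{|h|}\ell\,s(t)\sum_g\nu_\ell(g)|z(t+g)| .$$
Also $s(t+h)\asymp s(t)$ and $|s(t+h)-s(t)|\lesssim s(t)|h|/\ell$. It follows that
$$|z(t+h)-z(t)|\lesssim\frac{|h|}\ell\Big(|z(t)|+\sum_g\nu_\ell(g)|z(t+g)|\Big).$$
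Thus $\|\tau_hz-z\|\lesssim(|h|/\ell)\|z\|$ for $|h|\le\ell$. For $|h|>\ell$, (2) gives $\|\tau_hz-z\|\lesssim(|h|/\ell)^3\|z\|$. Average against $\nu_{\ell'}(h)$ and use (5). ∎

#### The construction

We first choose a large constant $M$, and then a constant $\eta>0$ that is small in terms of $M$. Set
$$\theta=\eta^3,\quad K=8\theta^{-4},\quad\ell_3=\eta D,\quad\ell_{j-1}=\ell_j/M^5\ \ (j=1,2,3),\quad\ell_*=\ell_0/M .$$
With $A=M^{16}/\eta$ we have $\ell_*=D/A\ge1$. In the proof of Theorem 2, implied constants do not depend on $M$ or $\eta$, except that $\lesssim_M$ allows dependence on $M$.

A *dyadic* number is an integer power of two. For dyadic $R$ and $i=0,1,2$, let $n^i_R(x)$ be the largest size of a set of shifts $b\in\mathbb Z^2$ satisfying the following conditions.

| $i$ | length of each shift | $\Vert\tau_bx-\tau_{b'}x\Vert$ for $b\ne b'$ |
|---|---|---|
| 0 | at most $D$ | in $[R,4R]$ |
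| 1 | at most $2D$ | in $[R/2,5R]$ |
| 2 | at most $2D$ | in $[R/4,6R]$ |

For dyadic $r\le R$ define
$$E_{R,r}=\{x:R^2\le Kr^2\log n^1_R(x)\},\qquad a_{R,r}(x)=\big(R-64\,\mathrm{dist}(x,E_{R,r})\big)_+ ,$$
with $a_{R,r}=0$ if the set is empty. By (2), moving an image by at most $R/64$ changes the distances in the table by at most $R/4$. Hence
$$a_{R,r}(x)>0\quad\Longrightarrow\quad R^2\le Kr^2\log n^2_R(x).\tag{6}$$

Let $Z$ be a standard Gaussian vector in the Euclidean space of images with norm $\|\cdot\|$, and let $\gamma_r$ be the density of $rZ$. Put
$$\phi(x)=\Big(a_{R,r}(x)\sqrt{\gamma_r(\zeta-x)}\Big)_{R,r,\zeta}.$$
The channels $(R,r,\zeta)$ carry counting measure in $(R,r)$ and Lebesgue measure in $\zeta$. Let $\Theta_j(x)$ be $P_{\ell_j}$ applied to the signal $t\mapsto\phi(\tau_tx)$. Finally, let
$$F_0(x)=\nu_{\ell_*}*\big(x,\Theta_0(x),\Theta_1(x),\Theta_2(x),\Theta_3(x)\big).$$
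This map is equivariant and alias-free at stride $D/A$. We will show that it is $C\sqrt{\log D}$-Lipschitz and that $d_D(x,y)\le C\|F_0(x)-F_0(y)\|$. Rescaling then gives Theorem 2.

#### The upper bound

**Lemma 3.** *For every $x$, $\sum_R\log n^2_R(x)\lesssim\log D$.*

*Proof.* Write $\rho=\rho_x$ and $n_R=n^2_R(x)\le25D^2$. Let
$$\mathrm{vol}(s)=\#\{b:|b|\le D,\ \rho(b)\le s\}\in[1,9D^2].$$
Fix a large integer $m$, and then a power of two $L$ that is large in terms of $m$. By (2), $\rho(\sum\pm h_j)\le C_m\sum\rho(h_j)$ for at most $2m+2$ vectors $h_j$ of length at most $4D$.

Suppose that $R_1,\dots,R_m$ satisfy $R_{i+1}\ge LR_i$ and $n_{R_i}\ge2$, and let $B_i$ be sets attaining $n_{R_i}$. For distinct $b,b'\in B_i$ we have $R_i/32\le\rho(b-b')\le48R_i$. Let $B_0$ be the set counted by $\mathrm{vol}(R_1/L)$.

The sums $b_0+\dots+b_m$ with $b_i\in B_i$ are all distinct. Otherwise, let $i$ be the largest index at which two representations differ. Then $i\ge1$ and $R_i/32\le\rho(b_i-b_i')\le C_m'R_i/L$, which is false for large $L$.

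These sums lie in a disc of radius $3mD$, which is covered by $Cm^2$ sets of diameter at most $D$. The difference of two sums in one such set is counted by $\mathrm{vol}(LR_m)$. Choosing $m$ with $2^{m/2}\ge Cm^2$, we obtain
$$\frac{\mathrm{vol}(LR_m)}{\mathrm{vol}(R_1/L)}\ge\frac{\prod_in_{R_i}}{Cm^2}\ge\Big(\prod_in_{R_i}\Big)^{1/2}.$$

Only finitely many scales have $n_R\ge2$. Split them into $2\log_2L$ classes, within which successive ratios are at least $L^2$. Cut each class into consecutive blocks of $m$ scales. The last inequality telescopes over the blocks, and fewer than $m$ scales are left over. Each class thus contributes at most $2\log(9D^2)+m\log(25D^2)$. ∎

The functions $\sqrt{\gamma_r(\cdot-x)}$ and $\sqrt{\gamma_r(\cdot-y)}$ are unit vectors with inner product $e^{-\|x-y\|^2/8r^2}$. Their distance is therefore at most $\|x-y\|/2r$, so the $(R,r)$ block of $\phi$ is $O(R/r)$-Lipschitz.

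Only blocks with $a_{R,r}(x)>0$ or $a_{R,r}(y)>0$ contribute to $\phi(x)-\phi(y)$. Sum the geometric series in $r$ using (6), and then apply Lemma 3. This gives $|\phi(x)-\phi(y)|^2\lesssim K\log D\,\|x-y\|^2$. Since $\phi(0)=0$, it also shows that $\phi(x)$ has finite norm.

By the reverse triangle inequality in each channel,
$$|\Theta_j(x)(t)-\Theta_j(y)(t)|^2\le\sum_g\nu_{\ell_j}(g)|\phi(\tau_{t+g}x)-\phi(\tau_{t+g}y)|^2\lesssim K\log D\,\|\tau_t(x-y)\|^2.\tag{7}$$
Average over $t$, using $w*w\lesssim w$ in the windowed case. Convolution with $\nu_{\ell_*}$ is bounded by (2) and (5). So $F_0$ is $O(\sqrt{K\log D})$-Lipschitz.

#### Test functions

Fix $x,y$. For large $M$, Lemma 1 gives $\|\Theta_j(x)-\Theta_j(y)\|\le2\|F_0(x)-F_0(y)\|$. Hence some position $t$ satisfies
$$\sum_j|\Theta_j(x)(t)-\Theta_j(y)(t)|^2\lesssim\|F_0(x)-F_0(y)\|^2 .$$
In the windowed case we can take $|t|\le W$, because this disc has $w$-mass $\gtrsim1$. Shifting both images by $t$ changes all norms by a factor of at most 4. It therefore suffices to prove $d_D(x,y)\le C\delta$, where
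$$\delta=\max\Big\{\|\nu_{\ell_*}*(x-y)\|,\ \max_j|\Theta_j(x)(0)-\Theta_j(y)(0)|\Big\}.$$

Write $X_g=\tau_gx$ and $Y_g=\tau_gy$. Given dyadic $r\le R$ and a 2-Lipschitz function $T$ on images with $|T|\le B$, put
$$\tilde T(z)=\frac{a_{R,r}(z)^2}{R^2}\,\mathbb E\,T(z+rZ).$$
This function is $O(1+B/R)$-Lipschitz.

Let $U_x$ be the $(R,r)$ block of $\Theta_j(x)(0)$. Its $L^2$ norm is at most $R$, and $\sum_g\nu_{\ell_j}(g)\tilde T(X_g)=R^{-2}\int TU_x^2$. Applying Cauchy–Schwarz to $U_x^2-U_y^2$ gives
$$\Big|\sum_g\nu_{\ell_j}(g)\big(\tilde T(X_g)-\tilde T(Y_g)\big)\Big|\le\frac{2B\delta}R .\tag{8}$$

For $\ell=\ell_j$ and $c\in\mathbb R^2$, set $J(c)=\sum_g\nu_\ell(g-c)\tilde T(X_g)$. Let $b\in\mathbb Z^2$, $|b|,|c|\le\ell$ and $|\lambda|\le1$. Lemma 2 and $\nu_\ell*\nu_\ell\lesssim\nu_\ell$ give
$$|J(c+\lambda b)-J(c)|\lesssim|\lambda|\sum_g\nu_\ell(g)\,|\tilde T(X_{g+b})-\tilde T(X_g)| .\tag{9}$$

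The next lemma supplies test functions that survive the Gaussian smoothing. The *local orbit* of an image is the set of its shifts by $|g|\le D$. For a finite set $P$ of images and $p\in P$, define the cell
$$\Omega_p=\{\zeta:\langle\zeta-p,p'-p\rangle\le\tfrac14\|p'-p\|^2\text{ for all }p'\in P\}.$$
Projecting onto $p'-p$ shows that $\mathrm{dist}(\Omega_p,\Omega_{p'})\ge\|p-p'\|/2$.

**Lemma 4.** *Let $\mathcal O$ be the union of the local orbits of two images $x,x'$, possibly equal. Let $\sigma$ be dyadic, and suppose that $\rho_x(b)$ or $\rho_{x'}(b)$ lies in $[\sigma,\sigma/\theta]$ for some $|b|\le D$. Then there are dyadic $R\ge\sigma$ and $r\le\theta\sigma$ with the following properties.*

*(i) We have $a_{R,r}=R$ within distance $\sigma/32$ of one of the two local orbits.*

*(ii) If $P\subset\mathcal O$ is $2\sigma$-separated, $p\in P$ and $\|z-p\|\le\sigma/4$, then $\Pr(z+rZ\notin\Omega_p)\le\theta$.*

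*(iii) Suppose that finitely many $z_i\in\mathcal O$ and $t_i\in\mathbb R$ satisfy $|t_i|\le B\le\sigma/\theta$ and $|t_i-t_j|\le\|z_i-z_j\|+\sigma$. Then some 2-Lipschitz $T$ with $|T|\le B$ has $\mathbb E\,T(z_i+rZ)=t_i+O(\sigma)$ for all $i$.*

*Proof.* Let $m_R=\max\{n^0_R(x),n^0_R(x')\}$. Let $r$ be the largest dyadic number such that
$$r\le\theta\sigma\qquad\text{and}\qquad r^2\log m_{R'}\le\theta R'^2\ \text{ for all dyadic }R'\ge\sigma .$$

(i) We claim that $R^2\le Kr^2\log m_R$ for some dyadic $R\ge\sigma$. This is immediate if $2r$ violates the second condition. Otherwise $2r>\theta\sigma$. In that case, round the given value $\rho_x(b)$ or $\rho_{x'}(b)$ down to a dyadic $R$. Then $m_R\ge2$ and $\sigma\le R\le2r/\theta^2$, which proves the claim.

Say $m_R=n^0_R(x)$. Suppose that $\|z-\tau_gx\|\le\sigma/32$ with $|g|\le D$. Then $\|\tau_{h-g}z-\tau_hx\|\le\sigma/4$ for all $|h|\le D$. So $n^1_R(z)\ge m_R$, and $z\in E_{R,r}$.

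(ii) A subset of $\mathcal O$ of diameter at most $4R'$ is covered by $2m_{R'}$ subsets of diameter less than $2R'$. To see this, take a maximal $R'$-separated subset of its intersection with each orbit. Iterate from $R'=2^{k-1}\sigma$ down to $\sigma$. The number of $p'\in P$ with $\|p'-p\|\le2^k\sigma$ is then at most
$$\prod_{i=0}^{k-1}2m_{2^i\sigma}\le2^k\exp(\theta4^k\sigma^2/r^2).$$
The constraint from $p'$ can fail only if $\langle rZ,p'-p\rangle>\|p'-p\|^2/8$. When $\|p'-p\|>2^{k-1}\sigma$, this has probability at most $\exp(-4^k\sigma^2/(512r^2))$. For $\theta\le2^{-10}$ the union bound is at most
$$\sum_{k\ge1}2^k\exp\big(-4^k/(1024\theta^2)\big)\le\theta .$$

(iii) Take a maximal $2\sigma$-separated $P\subset\mathcal O$, and choose $p_i\in P$ within $2\sigma$ of $z_i$. Let $T$ be
$$\zeta\mapsto\min_i\{t_i+2\,\mathrm{dist}(\zeta,\Omega_{p_i})\},$$
clipped to $[-B,B]$. The separation of the cells gives $t_i-5\sigma\le T\le t_i$ on $\Omega_{p_i}$. By (ii), $\mathbb E\,T(p_i+rZ)=t_i+O(\sigma+\theta B)$. Moving from $p_i$ to $z_i$ changes this by at most $4\sigma$. ∎

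#### The lower bound

Let $\alpha=\min_{|g|\le2M\ell_0}\|y-X_g\|$, attained at $g_0$. We first bound the cost of the shift $g_0$, and then bound $\alpha$.

**Step 1: the shift is cheap.** We show that $g_0=\lambda_1b_1+\lambda_2b_2$ with $b_i\in\mathbb Z^2$, $|b_i|\le\ell_3$, $|\lambda_i|\le1$ and
$$\kappa:=|\lambda_1|\rho_x(b_1)+|\lambda_2|\rho_x(b_2)\lesssim_M\delta+\alpha .\tag{10}$$
We may assume that $g_0\ne0$.

We use the following construction twice. Take $\ell\in\{\ell_1,\ell_2\}$ and $c\in\mathbb R^2$ with $0<|c|\le\ell$, and put $e=c/|c|$. Let $b$ minimise $\rho_x$ among integer vectors with
$$|b|\le2M\ell,\qquad|b\cdot e|\ge\ell/M,$$
and put $\Delta=\rho_x(b)$. We claim that there is a function $\tilde T$, with Lipschitz constant $\lesssim_M1$, for which
$$\Delta|c|/\ell\le16M\,|J(c)-J(0)|,\qquad|J(g_0)-J(0)|\lesssim_M\delta+\alpha .\tag{11}$$

If $\Delta=0$, take $T=0$. Otherwise choose a dyadic $\sigma\in(\Delta/(2M^2),\Delta/M^2]$ and set $t_g=\Delta\,(e\cdot g)/(8M\ell)$. Consider $|g|,|g'|\le M\ell$. If $|e\cdot(g-g')|\ge\ell/M$, then $|t_g-t_{g'}|\le\Delta/4\le\|X_g-X_{g'}\|$. If not, then $|t_g-t_{g'}|\le\sigma$.

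Lemma 4 therefore applies with $x'=x$ and $B=\Delta/8$. It gives $\tilde T(X_g)=t_g+O(\Delta/M^2)$ for $|g|\le M\ell$. For other $g$ we have the trivial bound $|\tilde T(X_g)-t_g|\lesssim\Delta|g|/\ell$. By (3), (4) and (5),
$$J(c)-J(0)=\frac{\Delta|c|}{\ell}\Big(\frac1{8M}+O(M^{-2})\Big).$$
This proves the first part of (11) for large $M$.

Since $B/R\lesssim M^2$, the Lipschitz constant of $\tilde T$ is $O(M^2)$. So $J(g_0)=\sum_g\nu_\ell(g)\tilde T(X_{g+g_0})$ is within $O(M^2\alpha)$ of $\sum_g\nu_\ell(g)\tilde T(Y_g)$. Now (8) proves the second part.

First apply (11) with $\ell=\ell_1$ and $c=g_0$. We get $b_1$ with
$$\ell_1/M\le|b_1|\le2M\ell_1,\qquad\rho_x(b_1)|g_0|/\ell_1\lesssim_M\delta+\alpha .$$
Write $g_0=c+\lambda b_1$ with $c\perp b_1$. Then $|\lambda|\le M|g_0|/\ell_1\le1$. If $c=0$, we are done.

Otherwise apply (11) with $\ell=\ell_2$ and this $c$, obtaining $b_2$ and a new $J$. Since $|b_1|\le\ell_2$, (9) gives
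$$|J(g_0)-J(c)|\lesssim_M|\lambda|\rho_x(b_1)\lesssim_M\delta+\alpha .$$
Hence $\rho_x(b_2)|c|/\ell_2\lesssim_M\delta+\alpha$. As $b_2\cdot c\ne0$, the vectors $b_1,b_2$ form a basis. The coordinates of $g_0$ in this basis satisfy
$$|\lambda_2|\le\frac{M|c|}{\ell_2},\qquad|\lambda_1|\le\frac{|g_0|+|\lambda_2||b_2|}{|b_1|}\le\frac{3M^3|g_0|}{\ell_1}.$$
Both are at most 1, because $|g_0|\le2M^{-4}\ell_1$. This proves (10).

It remains to prove $\alpha\le C\delta$, since $d_D(x,y)\le\alpha+\kappa$. Assume that $\alpha>0$.

**Step 2: some shift has cost comparable to $\alpha$.** Suppose that $\rho_x(b)$ or $\rho_y(b)$ lies in $[\eta\alpha,\alpha/\eta]$ for some $|b|\le D$. Apply Lemma 4 to $x,y$ with a dyadic $\sigma\in(\eta\alpha/2,\eta\alpha]$.

For $|g|,|g'|\le M\ell_0$, the minimality of $\alpha$ gives $\|Y_g-X_{g'}\|\ge\alpha/4$. Among these points, prescribe the value $B=\alpha/4$ on the orbit named in (i), and the value 0 on the other. Then $\tilde T=\alpha/4+O(\sigma)$ on the first set and $\tilde T=O(\sigma)$ on the second.

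For $j=0$, the left side of (8) is at least $\alpha/4-O(\sigma+M^{-8}\alpha)\ge\alpha/8$. The right side is at most $\alpha\delta/(2\sigma)$. So $\sigma\le4\delta$, and $\alpha\le8\delta/\eta$.

**Step 3: no shift has cost comparable to $\alpha$.** Suppose that Step 2 does not apply. Call a shift $|b|\le D$ *quiet* if $\rho_x(b)<\eta\alpha$. For a quiet shift, the triangle inequality and (2) give $\rho_y(b)\le9\alpha$. By our supposition, this forces $\rho_y(b)<\eta\alpha$.

Suppose first that all shifts $|b|\le D$ are quiet. Splitting any $g$ into $O(1+|g|/D)$ such shifts gives $\rho_x(g)\lesssim(1+|g|/D)^4\eta\alpha$. Thus $\|x-\nu_{\ell_*}*x\|\lesssim\eta\alpha$, and likewise for $y$. It follows that $\alpha\le\|x-y\|\le\delta+O(\eta\alpha)$, so $\alpha\le2\delta$.

Otherwise, let $\Delta>\alpha/\eta$ be the least value of $\rho_x$ on shifts $|b|\le D$ that are not quiet. Put
$$V_g=Y_{g-g_0}-X_g=\tau_{g-g_0}(y-X_{g_0}).$$
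For $|g|,|g'|\le D/2$ we have $\alpha/4\le\|V_g\|\le4\alpha$, and one of two alternatives holds:

- $g-g'$ is quiet, $\|X_g-X_{g'}\|\le4\eta\alpha$ and $\|V_g-V_{g'}\|\le8\eta\alpha$;
- $\|X_g-X_{g'}\|\ge\Delta/4$.

Apply Lemma 4 with $x'=x$ and a dyadic $\sigma\in(\Delta/16,\Delta/8]$. Let $P$ be a maximal $2\sigma$-separated subset of $\{X_g:|g|\le D/2\}$. For each $p\in P$, fix $|g_p|\le D/2$ with $p=X_{g_p}$, and put $v_p=V_{g_p}/\|V_{g_p}\|$.

On $\Omega_p$, let $T(\zeta)$ be $\langle\zeta-p,v_p\rangle$ clipped to $[-\sigma,\sigma]$. The cells are at least $\sigma$ apart, so $T$ is 2-Lipschitz on their union. Extend it to all images with the same Lipschitz constant and the same bound $B=\sigma$. Then $\tilde T$ is $O(1)$-Lipschitz.

Let $|g|\le D/2$. By maximality of $P$, the first alternative holds for $g$ and some $g_p$. Both $X_g$ and $X_g+V_g$ then lie within $5\alpha\le\sigma/32$ of $p$, so $a_{R,r}=R$ at both. With probability $1-O(\theta)$, adding $rZ$ leaves both in $\Omega_p$, with no clipping. This follows from (ii) and $r\le\theta\sigma$. On the exceptional event, their $T$-values still differ by at most $2\|V_g\|$. Hence
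$$\tilde T(X_g+V_g)-\tilde T(X_g)=\langle V_g,v_p\rangle+O(\theta\alpha)\ge\alpha/5,\qquad|\tilde T(X_g)|\lesssim\eta\alpha+\theta\Delta .\tag{12}$$

Now use $\ell=\ell_3=\eta D$. By (5), $\sum_{|g|>D/4}\nu_\ell(g)(1+|g|/D)^3\lesssim\eta$. Reindexing (8) and using (12), we get
$$2\delta+|J(g_0)-J(0)|\ge\sum_g\nu_\ell(g-g_0)\big(\tilde T(X_g+V_g)-\tilde T(X_g)\big)\ge\alpha/6 .\tag{13}$$

We bound $J(g_0)-J(0)$ by applying (9) twice to the decomposition from Step 1. For $|g|\le D/4$,
$$|\tilde T(X_{g+b_i})-\tilde T(X_g)|\lesssim\eta\alpha+\theta\rho_x(b_i).$$
If $b_i$ is quiet, this follows from the Lipschitz bound. If not, it follows from (12) and $\Delta\le\rho_x(b_i)$. The terms with $|g|>D/4$ contribute $O(\eta\rho_x(b_i))$ to the sum in (9). Therefore, by (10),
$$|J(g_0)-J(0)|\lesssim\eta(\alpha+\kappa)\lesssim_M\eta(\alpha+\delta).$$
The implied constant does not depend on $\eta$. So we can choose $\eta$ to make this at most $(\alpha+\delta)/12$. Then (13) gives $\alpha\le25\delta$, which completes the proof of Theorem 2. ∎

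*Proof of Corollary 1.* Let $\rho_*$ be the maximum in the statement. Take a minimiser of (1), omitting any term with $b_i=0$. Then $\sum_i|\lambda_i|\ge|g|/D$, so the shift is charged at least $\beta\rho_*|g|/D$. Splitting $g$ into unit steps gives $\rho_x(g)\lesssim|g|\rho_*$. Hence
$$\|x-y\|\le\|y-\tau_gx\|+\rho_x(g)\lesssim(D/\beta)\,d_D(x,y),$$
and Theorem 2 applies. ∎

### B.3 Proofs for Section 2.3

We use the fact that the mean of $\|\tau_tz\|_W^2$ over a period equals $\|z\|_{\rm rms}^2$.

*Proof of Theorem 3(a).* For every $t_0$,
$$\sum_{|t-t_0|\le W}|f(x)(t)-f(y)(t)|^2\lesssim\Lambda^2\sum_{|t-t_0|\le2W}|x(t)-y(t)|^2 .$$
If $N>2W$, this follows by replacing $y$ with $x$ outside the periodic copies of the larger disc. If $N\le2W$, it follows because each residue class meets the smaller disc $O(W^2/N^2)$ times and the larger disc $\gtrsim W^2/N^2$ times. Summing against $w(t_0)$ shows that $f$ is $O(\Lambda)$-Lipschitz in $\|\cdot\|_W$.

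Take a smooth multiplier that equals 1 on $|\omega|\le0.75/D$, is supported in $|\omega|\le0.8/D$, and has a kernel $k$ with $|k|\lesssim\nu_D$. The proof of Theorem 1 applies to $k*f$. Apply it to $\tau_tx,\tau_ty$ and average the squares over $t$. Finally, use $\|H_Dz\|_{\rm rms}\le\|k*z\|_{\rm rms}$. ∎

*Proof of Theorem 3(b).* **One map for all sizes.** Let $\mathcal H$ be the space of all $x:\mathbb Z^2\to\mathbb R$ with $\|x\|_W<\infty$, periodic or not. Define $E_{R,r}$ and $a_{R,r}$ in $\mathcal H$. Replace $\sqrt{\gamma_r(\zeta-x)}$ by the random variable
$$\exp\Big(\frac{\xi(x)}{2r}-\frac{\|x\|_W^2}{4r^2}\Big),\qquad\xi(x)=\sum_t\sqrt{w(t)}\,x(t)\,\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. The inner products are unchanged, so (6), Lemma 3 and (7) hold as before.

On $N$-periodic images, this replacement only changes the reference measure of the densities from Lebesgue to Gaussian. That does not affect feature distances. The lower bound used only that $a_{R,r}$ is 64-Lipschitz, takes values in $[0,R]$, and equals $R$ on $E_{R,r}$. So one map $F$ satisfies Theorem 2 for every $N$. Averaging over translates gives
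$$\frac{\bar d_{D,W}(x,y)}{C\sqrt{\log D}}\le\|F(x)-F(y)\|_{\rm rms}\le\|x-y\|_{\rm rms}.$$
Apart from its one linear channel, $F(x)(t)=\psi(\tau_tx)$, where $\psi$ is $C$-Lipschitz on $\mathcal H$ by (7).

**Few channels.** The cube $Q=[0,1]^{\mathbb Z^2}$ is compact in $\mathcal H$. After an orthogonal projection with uniform error $\varepsilon$, we may therefore assume that $\psi(Q)$ is finite-dimensional. By the Sudakov–Fernique inequality, its Gaussian width is at most
$$C\,\mathbb E\sup_{x\in Q}\xi(x)\lesssim\sum_t\sqrt{w(t)}\lesssim W .$$

The additive Johnson–Lindenstrauss lemma [6, Chapter 9] states the following. For a bounded Euclidean set of Gaussian width $v$, some linear map into $\mathbb R^k$ changes all its pairwise distances by at most $Cv/\sqrt k$. Take $k=O(W^2/\varepsilon^2)$. Applying this map at each pixel keeps $F$ alias-free and changes its distances by $O(\varepsilon)$.

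We now have a continuous map $\Psi:Q\to\mathbb R^{k+1}$ that gives the features at the origin. By uniform continuity, it is within $\varepsilon$ of a continuous function of finitely many pixels. By universal approximation on compact sets [7], that function is within $\varepsilon$ of a ReLU network $\hat\Psi$ with one hidden layer.

**Residual form.** Since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, a sufficiently small multiple of any $3\times3$ convolution is an allowed residual branch. Use such blocks to copy scaled shifts of $x$ into empty channels, until all pixels needed by $\hat\Psi$ are available at each position.

One further block writes $\mu\hat\Psi$ into $k+1$ empty channels. By positive homogeneity, its two convolutions can be given norm at most $L_0$ for every sufficiently small $\mu>0$.

Finally, fix a small $\beta>0$. Append $n$ blocks that multiply these channels by $1+\beta$ and all others by $1-\beta$. Take $n$ large and $\mu=(1+\beta)^{-n}$. The output is then within $O(\varepsilon)$ of the alias-free signal $t\mapsto(\Psi(\tau_tx),0)$, at every pixel and for every $N$. Since $H_{D/A}$ is a contraction in the rms norm, rescaling $\varepsilon$ finishes the proof. ∎

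### B.4 Proofs for Section 3

*Proof of Theorem 4.* We adapt the flat torus argument of Khot and Naor [8]. Let $m=\lfloor\frac14\log_8D\rfloor\ge2$. At most $8^m$ vectors $n\in\mathbb Z^m$ have $0<|n|_1\le m$. With probability at least $\frac12$, a uniformly random $\omega\in(\mathbb R/\mathbb Z)^m$ has $\mathrm{dist}(n\cdot\omega,\mathbb Z)>8^{-m}/4$ for all of them. Round such an $\omega$ to multiples of $1/N$. For large $D$ we still have
$$\mathrm{dist}(n\cdot\omega,\mathbb Z)>D^{-1/2}\qquad(0<|n|_1\le m).\tag{14}$$

For $\vartheta\in(\mathbb R/\mathbb Z)^m$ put
$$x_\vartheta(t)=\sqrt2\sum_j\cos2\pi(\omega_jt_1+\vartheta_j).$$
By (14), the frequencies $\pm\omega_j$ are distinct. So $\|x_\vartheta-x_{\vartheta'}\|$ lies between $4$ and $2\pi$ times the torus distance from $\vartheta$ to $\vartheta'$. Also $\tau_gx_\vartheta=x_{\vartheta+g_1\omega}$.

Expand $\Gamma(\vartheta)=G(x_\vartheta)$ in a Fourier series in $\vartheta$. By equivariance, the coefficient $\hat\Gamma(n)$ is a signal with the single spatial frequency $(n\cdot\omega,0)$. By (14) and alias-freeness, it vanishes for $0<|n|_1\le m$, and hence for $0<|n|^2\le m$.

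Since $\Gamma$ is $2\pi$-Lipschitz in each coordinate, Parseval's identity gives $\sum_n|n|^2\|\hat\Gamma(n)\|^2\le m$. So $\Gamma$ has variance at most 1. For independent uniform $\vartheta,\vartheta'$, it follows that $\|\Gamma(\vartheta)-\Gamma(\vartheta')\|^2\le8$ with probability at least $\frac34$.

A ball of radius $c\sqrt m$ in the torus has volume at most $(5c)^m$. The shifts allowed in (1) have at most $4D+1\le5\cdot8^{4(m+1)}$ values of $g_1$. For a small absolute $c$, a union bound gives $d_D(x_\vartheta,x_{\vartheta'})\ge4c\sqrt m$ with probability at least $\frac12$. Some pair has both properties. ∎

*Proof of Theorem 5.* The value $f(x)(t)$ is a fixed function of a $k\times k$ patch around $t$. This function is affine on each open cell of a finite hyperplane arrangement. Put $m=k^2$, and define
$$x(t)=\mu\,(s_0+t_1+kt_2)^m\qquad\text{on }\{0,\dots,N-1\}^2 .$$

A patch that does not wrap around has entries $\mu(s+j)^m$, for $m$ distinct fixed values of $j$, where $s=s_0+t_1+kt_2$. These polynomials in $s$ are linearly independent. So each hyperplane through the origin has all such patches strictly on one side, once $s_0$ is large. For small $\mu>0$, the same holds for the other hyperplanes, and the pixels lie in $(0,1)$. All these patches then lie in one open cell.

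Let $\iota$ be the indicator of the central pixel. Put $n=\lfloor N/4\rfloor$, $v=(1-\tau_{(1,0)})^n\iota$ and $y=x+\mu'v$. For large $N$ and small $\mu'>0$, we have $f(y)-f(x)=\mu'\,h*v$, where $h$ is one of finitely many filters determined by $f$.

On the passband of $H_2$ we have $|1-e^{2\pi i\omega_1}|\le\sqrt2$. Hence
$$\|H_2(h*v)\|_{\rm rms}\le C_f2^{n/2}\|\iota\|_{\rm rms}.$$
The largest binomial coefficient gives $\|v\|_{\rm rms}\ge2^n\|\iota\|_{\rm rms}/(n+1)$. These two bounds prove the stated inequality.

Finally, $x$ has a unique maximum in each period. So $\tau_gx\ne x$ when $0<|g|\le2D<N$. For small $\mu'$, the minimum in (1) is therefore attained at $g=0$ for every translate of the pair. Thus $\bar d_{D,W}(x,y)=\|x-y\|_{\rm rms}$. ∎

## C Related Work

The question and the model come from Smith et al. [4], who build on Zhang's analysis of aliasing [5]. Our proofs do not use their theorems.

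Moving high frequencies into the passband with a nonlinearity is the idea behind scattering transforms [9]. That theory and its kernel counterpart [10] provide upper Lipschitz bounds, deformation stability, and results on energy or signal preservation. Bruna, Szlam and LeCun [11] give lower Lipschitz bounds for finite-dimensional pooling layers in terms of frame bounds. We know of no earlier matching bounds at a given stride that are uniform in the image size.

Bilipschitz invariant theory [12, 13] studies maps that are exactly invariant under a group. For shifts, this is the limiting case of our problem in which the stride exceeds the image size. Das and Rosendal [14] show, using the flat tori of [8], that $\ell^2(\mathbb Z)$ modulo shifts has no bi-Lipschitz embedding into Hilbert space. At bounded stride there is no fixed group to quotient by, because the shifts that are lost depend on the image.

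Gutman, Qiao and Tsukamoto [15] embed dynamical systems with the marker property into spaces of band-limited signals. Their conclusions are topological, whereas ours are metric.

Several of our tools have earlier sources. Gaussian densities at many scales were used to embed flat tori in [16]. Charging scales to volume growth, as in Lemma 3, is the idea of measured descent [17]. Hénaff and Simoncelli [18] used $\ell^2$ pooling to reduce aliasing. The form of (1), which discounts small transformations, is reminiscent of tangent distance [19].
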